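\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Send Part, Refit the Rest:\\
The Cache--Update Frontier of Every Analytic Convex Loss,\\
and a Converse for Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decoder that must reproduce retraining after a deletion can use a cache
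formed beforehand and a message sent afterward. The tradeoff between the two
has been bounded for specially built quadratic families with public deletable
records. We determine it for every nondegenerate real-analytic convex loss with
a strongly convex regularizer, on i.i.d.\ data with a density, when the deleted
records become known to the decoder only through the request. At high rate, one
kind of protocol is optimal: the message fixes $j$ functions of the retrained
model, and the decoder refits the remaining directions from a sufficient
statistic of the restricted loss. For $n$ records, $d$ parameters, and requests
of size $k\ge d(d+1)$, the convex hull of these protocols is the frontier up to
a factor $1-O(n^{-1/(d+2)}+k/n)$, uniformly over losses. The converse extends to
stochastic gradient descent on nonconvex losses, for almost every
initialization and step-size schedule. For logistic regression and for
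bias-free tanh networks of any depth, the frontier is the segment
$M/(nD)+B/d=1$, where $D$ is the record dimension and the budgets $M,B$ are in
units of $\log_2(1/\eps)$. For these learners no summary, including the full
Hessian, improves to leading order on storing the raw data at reduced
precision.
\end{abstract}

\section{Introduction}

Replace the squared loss of ridge regression by the logistic loss, and ask what
should be kept in order to honor later deletions. For ridge, the normal
equations suffice at any precision. For logistic regression, the Hessian gives
a good first correction, and higher derivatives give better ones. It is not
clear from this whether any summary much smaller than the dataset removes a
fixed fraction of the cost of finishing the job.

Al Ahsan, Shihab, and Swaqeeb~\cite{source} made the question precise by
charging separately for the state $M$ held before a request and the message $B$
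delivered after it. For quadratic and ridge families with public deletable
records, they found both endpoints of the high-rate tradeoff and bounded the
curve between them. They also measured modest savings from curvature caches for
logistic regression and neural networks. Their tradeoff theorems do not cover
those losses or i.i.d.\ samples, and they state that they have no converse for
end-to-end neural retraining. We give the frontier for general analytic convex
losses on i.i.d.\ samples, and a neural converse.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}\small
\emph{Interface.} The cache is an arbitrary function of the whole dataset,
including the records that will later be deleted. A request names $k$ records
and reveals their values exactly. The message is an arbitrary function of the
dataset and the request. The decoder must return the retrained parameters to
Euclidean error $\eps$. Rates are coefficients of $\log_2(1/\eps)$ as
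$\eps\to0$.
\end{minipage}}
\end{center}

There is a simple family of protocols for this interface. Choose a map
$f:\R^d\to\R^j$. The message gives the value of $f$ at the retrained model, and
the decoder minimizes the retained objective on that level set of $f$. For this
it needs only the derivatives of the training loss along level sets. Let
$s_n(f)$ be the number of real coordinates needed to record them. The protocol
operates at $(M,B)=(s_n(f),j)$.

First, Theorem~\ref{thm:main} shows that mixtures of these protocols are
asymptotically optimal for every nondegenerate analytic convex loss. Second,
Corollary~\ref{cor:floor} identifies the smallest delivery rate attainable with
$o(n)$ state, and shows that bounded state already attains it. Third,
Theorem~\ref{thm:sgd} proves the same converse for stochastic gradient descent
(SGD) without convexity. Finally, Theorem~\ref{thm:nets} evaluates the frontier
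for logistic regression and deep tanh networks.

The conversion of ranks into bits uses a known Brascamp--Lieb inequality and a
standard multiscale argument. Two further steps turn the resulting bound into a
frontier. One shows that the optimal infinitesimal cache is the derivative of a
protocol above, for a map $f$ that does not depend on the data. The other shows
that overlapping requests among $o(n)$ records probe the loss almost as
thoroughly as a continuum of requests would.

\section{Related work}

The coding problem is single-user caching~\cite{wang,timo}, which is closely
related to the Gray--Wyner network~\cite{graywyner}. Here the demands are
nonlinear functions of one continuous source, and each request also supplies
side information about that source. The closest earlier work
is~\cite{source}, from which we take the interface and the high-rate scaling.
Its data-native witness bounds the message for one request by a Jacobian rank.
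Our converse treats many Jacobians together and allows an arbitrary cache.

Summation-form learners admit small exact deletion states~\cite{cao}, and
Newton-type certified methods use second-order
information~\cite{guo,sekhari}. Space lower bounds are known for finite
hypothesis classes and realizability testing~\cite{ghazi,cherapanamjeri}.
Radi\'c, Singhal, and Sanyal~\cite{radic} bound the information that
forget-only unlearning must retain by a chain rule over requests, and apply it
to constructed data distributions. A bound of order $d^2$ on the state for
exact ridge deletion appears in~\cite{bhattacharjee}. These results have no
post-request channel. Gunn~\cite{gunn} predicts the effect of deletions from a
sketch of a stable training algorithm. That work concerns a fixed prediction
accuracy, whereas we let the parameter error tend to zero.

For $j=0$, the number $s_n(f)$ is the analogue for losses of the minimal
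dimension of a sufficient statistic~\cite{barankin}. Its bounded-or-linear
growth is the Pitman--Koopman--Darmois phenomenon~\cite{koopman,pitman}. We use
the regularized Brascamp--Lieb inequality of Maldague~\cite{maldague}, which
builds on~\cite{bcct}, in entropy form~\cite{carlen}. The passage to nonlinear
maps follows~\cite{hochman,bbfl}. Our stabilization argument uses the
monotonicity of submodular minimizers~\cite{topkis}. It resembles stationarity
arguments for secant varieties~\cite{adlandsvik,blomenhofer}. Rescaling a
function space to polynomials is the idea behind least
interpolation~\cite{deboor}. Identifiability of deep tanh networks is due to
Fefferman~\cite{fefferman}; we prove the infinitesimal version that we need.

\paragraph{Operational convention.}
Let $Z\subset\R^D$ be open and connected. The dataset $x=(z_1,\dots,z_n)$ is
i.i.d.\ from a law with bounded density and compact support in $Z$. Each
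$k$-subset $Q\subset[n]$ has a retraining target $\theta_Q(x)\in\R^d$. A
protocol has public randomness $\omega$ independent of $x$, a discrete state
$S(x,\omega)$, and discrete messages $U_Q(x,\omega)$. From
$(\omega,S,Q,z_Q,U_Q)$ it outputs a point within $\eps$ of $\theta_Q(x)$,
almost surely. A pair $(M,B)$ is \emph{achievable} if, as $\eps\to0$, there are
protocols with
\[
H(S\mid\omega)\le (M+o(1))\log\tfrac1\eps,\qquad
\binom nk^{-1}\sum_Q H(U_Q\mid S,z_Q,\omega)\le (B+o(1))\log\tfrac1\eps .
\]
Logarithms in rates are binary. The converses therefore also apply to
fixed-length codes and worst-case requests. The achievable set is closed, and it
is convex by time-sharing. ``Almost every'' refers to Lebesgue measure.

\section{The frontier of an analytic loss}

Let $\ell:\R^d\times Z\to\R$ be real-analytic, and write
$F_x(\theta)=\sum_i\ell(\theta;z_i)$. Gradients are in $\theta$. We call $\ell$
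\emph{nondegenerate at $\theta$} if the vectors $\nabla\ell(\theta;z)$,
$z\in Z$, lie in no affine hyperplane. Equivalently, the per-record gradient has
nonsingular covariance.

\begin{definition}[Restricted sufficient dimension]
A \emph{message map} is an analytic $f:\R^d\to\R^{j}$, where
$0\le j=j(f)\le d$, such that $Df$ has rank $j$ at some point. Such points are
\emph{regular}. Put
\begin{align*}
\Scal_f&=\operatorname{span}\{z\mapsto \xi\cdot\nabla\ell(\theta;z):
 \theta\text{ regular},\ \xi\in\ker Df(\theta)\},\\
s_n(f)&=\max_{x\in Z^n}\ \dim\{(dg(z_1),\dots,dg(z_n)):g\in\Scal_f\},\\
c_n(p)&=\min_f\ \{s_n(f)+p\,j(f)\}\qquad(p>0).
\end{align*}
\end{definition}

Thus $s_n(f)$ counts the functionally independent statistics $\sum_i g(z_i)$
with $g\in\Scal_f$. It is an integer between $0$ and $nD$, and by analyticity
the maximum is attained at almost every $x$. None of these quantities depends on
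the data distribution.

\begin{theorem}[Frontier for analytic convex losses]\label{thm:main}
Suppose $\ell$ is convex in $\theta$ and nondegenerate at every $\theta$. Let
$\Omega$ be analytic and strongly convex, and let
\[
\theta_Q(x)=\argmin_\theta\Big\{\Omega(\theta)+\sum_{i\notin Q}\ell(\theta;z_i)\Big\}.
\]
Assume $d(d+1)\le k\le n-2d$ and put $\gamma=n^{-1/(d+2)}+k/n$. Every convex
combination of the points $(s_n(f),j(f))$ is achievable. Conversely, every
achievable pair satisfies
\begin{equation}\label{eq:main}
M+pB\ \ge\ (1-C\gamma)\,c_n(p)\qquad\text{for all }p>0,
\end{equation}
where $C$ depends only on $d$ and $D$.
\end{theorem}

Up to the factor $1-C\gamma$, the frontier is therefore a polygon with at most
$d+1$ vertices, all of them integer points. Some loss of order $k/n$ is
unavoidable in general, because $n-k$ generic linear combinations of the records
and the $k$ revealed records determine the dataset.

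\begin{corollary}[Delivery floor for sublinear state]\label{cor:floor}
In the setting of Theorem~\ref{thm:main}, let $j_0$ be the least $j(f)$ among
message maps with $\dim\Scal_f<\infty$. Then $B=j_0$ is achievable with $M$
bounded independently of $n$, and every achievable pair satisfies
\[
B\ \ge\ (1-C\gamma)\,j_0-\frac{dM}{n}.
\]
\end{corollary}

Nonlinear message maps are needed. For records $z=(a,b)\in\R^d\times\R$, take
\[
\ell(\theta;z)=\tfrac12\|\theta-a\|^2+\ln\big(1+e^{b+\|\theta\|^2}\big).
\]
With $f=\|\theta\|^2$, the space $\Scal_f$ consists of linear functions of $a$,
so $(M,B)=(d,1)$ is achievable. For any linear $f$ with $j<d$, it involves
infinitely many translates of the sigmoid in $b$ and has infinite dimension.

The converse does not depend on exact minimization. Fix public batches
$I_1,\dots,I_T\subset[n]$ of size at most $b$. Suppose that the sequence begins
with two epochs, each a partition of $[n]$. Retraining masks the deleted records
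in their original batches:
\begin{equation}\label{eq:sgd}
\theta^{(i)}=\theta^{(i-1)}-\eta_i\sum_{l\in I_i\setminus Q}
 \nabla\ell(\theta^{(i-1)};z_l),\qquad \theta_Q(x)=\theta^{(T)} .
\end{equation}

\begin{theorem}[Converse for nonconvex SGD]\label{thm:sgd}
Let $\ell$ be analytic and nondegenerate at some $\theta$, and let
$d(d+1)\le k\le n$. For almost every $(\theta^{(0)},\eta_1,\dots,\eta_T)$, every
pair achievable for~\eqref{eq:sgd} satisfies~\eqref{eq:main}, with $C$ depending
only on $d$, $D$, and $b$.
\end{theorem}

Both converses follow one plan. To first order, a cache leaves a subspace $V$ of
data perturbations unresolved. It pays $\codim V$, and each message pays the
dimension of the image of $V$ under the target Jacobian. We reveal $o(n)$
records to the decoder and consider only requests among them, which removes the
side information. For most of these requests, the image has the dimension that
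the corresponding perturbations of $\nabla F_x$ span at a generic $\theta$. The
best $V$ then determines a field of subspaces on parameter space. This field can
only grow when a record is added, and it can grow at most $d$ times. When it
does not grow, exchanging the records one at a time shows that it is independent
of all of them. It is spanned by gradients, and these are the components of $f$.

\section{Polynomial, logistic, and neural realizations}

\begin{proposition}[Polynomial losses]\label{prop:poly}
Let $z=(a,y)\in\R^{d+1}$ and $\ell=(a\cdot\theta-y)^e$ with $e\ge2$ even. For
all large $n$, $c_n(p)=\min\{\binom{d+e}{e}-1,\ pd\}$.
\end{proposition}

The frontier is then a segment that does not move with $n$. At $e=2$ its
state-only endpoint is the $d(d+3)/2$ entries of the ridge normal equations.

Now consider binary classification with an odd predictor $N_\theta$. The label
is absorbed into the record $z\in Z=\R^D$ by multiplying the input by it, and
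\begin{equation}\label{eq:loss}
\ell(\theta;z)=\ln\big(1+e^{-N_\theta(z)}\big),\qquad
N_\theta(z)=w^{(L)}\cdot\tanh\big(W^{(L-1)}\cdots\tanh(W^{(1)}z)\big).
\end{equation}
The widths are arbitrary, and $\theta\in\R^d$ collects all the weights. The case
$L=1$ is logistic regression, where $d=D$.

\begin{theorem}[Raw data is an optimal cache]\label{thm:nets}
Consider regularized logistic regression as in Theorem~\ref{thm:main}, or the
loss~\eqref{eq:loss} at any depth trained by~\eqref{eq:sgd}, with almost any
initialization and step sizes. For $d(d+1)\le k\le n-2d$, every achievable pair
satisfies
\[
\frac{M}{nD}+\frac Bd\ \ge\ 1-C\gamma .
\]
For each $\alpha\in[0,1]$, storing every data coordinate to accuracy
$\eps^\alpha$ achieves $(M,B)=(\alpha nD,(1-\alpha)d)$ with fixed-length codes.
\end{theorem}

A dense Hessian, Kronecker factors, and derivative tensors of any fixed order
all have $M$ independent of $n$. By Theorem~\ref{thm:nets}, the fraction of the
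high-rate delivery cost that they can save tends to zero as $n\to\infty$ with
$k=o(n)$.

\section{Discussion, Limitations, and Conclusion}

At high rate, a cache much smaller than the dataset is useful exactly to the
extent that the loss has finitely many sufficient statistics along the level
sets of some map. Curvature plays that role for quadratic losses. For logistic
regression and tanh networks nothing does.

The limit $\eps\to0$ is taken before $n\to\infty$, and we do not bound the
precision at which it takes effect. Curvature caches can still save many bits at
a fixed precision. The target is a fixed retraining procedure, so the results do
not restrict certified methods that change the learner or add noise. The
converse needs requests of size at least $d(d+1)$. It applies to any system that
must support requests of that size, but we do not determine the frontier when
only single records are deleted. Analyticity excludes ReLU networks. The
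exceptional set in Theorem~\ref{thm:sgd} is null, but we have not shown that it
avoids constant step sizes. Also,~\eqref{eq:sgd} does not renormalize masked
batches as the experiments of~\cite{source} do.

\section*{Reproducibility statement}
There are no experiments. All proofs are in the appendices. Apart from textbook
facts, they rely only on inequality~\eqref{eq:bl}.

\section*{AI use disclosure}
The results and the text were produced by an AI system. They have not been
checked by a human referee or a proof assistant.

\appendix

\section{Extended formal statements}

For $x\in Z^m$ and $v\in\C^{mD}$, let $\partial_vF_x$ be the derivative of $F_x$
with respect to the data in direction $v$. For a complex subspace
$V\subset\C^{mD}$, define
\[
L_x(\theta)v=\nabla\partial_vF_x(\theta),\qquad
\rho_x(V)=\max_\theta\dim L_x(\theta)V .
\]

\begin{proposition}[The optimal subspace comes from a message map]\label{prop:stab}
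Let $\ell$ be analytic, $p>0$, and $n_1>d$. There is $m\in[n_1-d,n_1]$ such that
\begin{equation}\label{eq:stab}
\min_V\{\codim V+p\,\rho_x(V)\}=c_m(p)\qquad\text{for almost every }x\in Z^m .
\end{equation}
Moreover, for almost every $x^*\in Z^m$, the value $c_m(p)$ is attained by a
message map whose components have the form $\partial_vF_{x^*}$ with $v$ real.
\end{proposition}

A finite family of points $(y_Q)$ in $\R^d$ is \emph{$(P,\delta)$-spread} if
every nonzero polynomial of degree less than $P$ vanishes on at most a fraction
$\delta$ of the family. This says that finitely many evaluation maps are
injective, so it is an open condition. It is preserved by invertible affine
maps. By the Schwartz--Zippel lemma, the grid $\{0,\dots,g-1\}^d$ is
$(P,P/g)$-spread.

\begin{proposition}[Shrinking grids]\label{prop:grid}
Let $\Wcal$ be a linear space of analytic vector-valued functions on $\R^d$,
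with $\dim\Wcal\le P$. The following holds for almost every $\theta_0$. If
$\theta_Q(\tau)=\theta_0+\tau y_Q+o(\tau)$ and $(y_Q)$ is $(P,\delta)$-spread,
then for all small $\tau>0$ every nonzero member of $\Wcal$ vanishes on at most
a fraction $\delta$ of the points $\theta_Q(\tau)$.
\end{proposition}

\section{Coding lemmas and accounting bounds}

For matrices $A_1,\dots,A_r$ with $N$ columns, put
\[
\Lambda_p(A_1,\dots,A_r)=\min_{V\subset\C^N}
 \Big\{\codim V+\frac pr\sum_{q=1}^r\dim A_qV\Big\}.
\]
Multiplying the $A_q$ on the left by invertible matrices does not change
$\Lambda_p$. Write $[y]_\eps$ for the grid cube of side $\eps$ containing $y$.

\begin{lemma}[Jacobian converse]\label{lem:jac}
Let $X$ have bounded density and compact support in an open set $O\subset\R^N$.
Let $\Phi_1,\dots,\Phi_r:O\to\R^d$ be $C^1$, and let $0<p\le r$. Suppose that
$\Lambda_p(D\Phi_1(x),\dots,D\Phi_r(x))\ge\lambda$ for almost every $x$. Then,
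uniformly over discrete random variables $S$,
\[
H(S)+\frac pr\sum_qH([\Phi_q(X)]_\eps\mid S)\ \ge\ (\lambda-o(1))\log\tfrac1\eps .
\]
\end{lemma}

\begin{proof}
We use the following theorem~\cite{maldague}. Let $\pi_q$ be orthogonal
projections of $\R^N$, with their ranges identified with Euclidean spaces. Let
$p_q\in[0,1]$ and $\kappa=\max_{V\subset\R^N}\{\dim V-\sum_qp_q\dim\pi_qV\}$.
There is $C$ such that
\begin{equation}\label{eq:bl}
\int_{[-R,R]^N}\prod_qg_q(\pi_qy)^{p_q}\,dy\ \le\ CR^\kappa\prod_q\Big(\int g_q\Big)^{p_q}
\end{equation}
for all $R\ge1$ and all $g_q\ge0$ that are constant on unit lattice cubes.

\emph{One scale.} Fix an $x$ satisfying the hypothesis. Put $A_q=D\Phi_q(x)$ and
$p_q=p/r$, and let $\pi_q$ have the same kernel as $A_q$. Then
$0\le\kappa\le N-\lambda$. Let $R$ be an integer and $Y$ a random point of
$[0,1)^N$. Let $Y'$ be uniform on the cube $[RY]_1$, so that its differential
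entropy is $H([Y]_{1/R})$. Take $g_q(u)=\Pr\{[\pi_qY']_1=[u]_1\}$, which has
integral one. By Jensen's inequality, the logarithm of the left side
of~\eqref{eq:bl} is at least $H([Y]_{1/R})-\sum_qp_qH([\pi_qY']_1)$. Each of
$[\pi_qY']_1$ and $[A_qY]_{1/R}$ determines the other up to boundedly many
choices. Hence
\begin{equation}\label{eq:one}
H([Y]_{1/R})-\frac pr\sum_qH([A_qY]_{1/R})\le(N-\lambda)\log R+C_x .
\end{equation}
Here and below $C_x$ does not depend on $R$ or $Y$.

\emph{All scales.} Let $Y$ now be supported in a bounded convex neighborhood of
$x$ on which $\|D\Phi_q-A_q\|\le1/R$. Given $[Y]_{R^{-i}}$, we have
$\Phi_q(Y)=\text{const}+A_qY+O(R^{-i-1})$, and $[\Phi_q(Y)]_{R^{-i}}$ takes
boundedly many values. Therefore
\[
H\big([\Phi_q(Y)]_{R^{-i-1}}\,\big|\,[\Phi_q(Y)]_{R^{-i}}\big)
\ \ge\ H\big([A_qY]_{R^{-i-1}}\,\big|\,[Y]_{R^{-i}}\big)-C_x .
\]
Apply~\eqref{eq:one} inside each cube of side $R^{-i}$, and sum over $i$ by the
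chain rule. Given $\nu>0$, a large enough $R$ yields
\begin{equation}\label{eq:all}
H([Y]_\eps)-\frac pr\sum_qH([\Phi_q(Y)]_\eps)\le(N-\lambda+\nu)\log\tfrac1\eps+O(1),
\end{equation}
uniformly over $Y$ supported in that neighborhood.

\emph{Conclusion.} Finitely many such neighborhoods contain $X$ with probability
at least $1-\nu$. Let $J$ name one that contains $X$, with $J=0$ if there is
none. The bounded density gives
\[
H(S)\ \ge\ H([X]_\eps)-H([X]_\eps\mid S)\ \ge\
N\log\tfrac1\eps-H([X]_\eps\mid S,J)-O(1).
\]
Apply~\eqref{eq:all} to the law of $X$ given $(S,J)$ when $J\ne0$, and use the
trivial bound $N\log(1/\eps)+O(1)$ when $J=0$. Conditioning on $J$ only lowers
the entropies of the $[\Phi_q(X)]_\eps$. We obtain the coefficient
$\lambda-(N+1)\nu$, and $\nu$ is arbitrary.
\end{proof}

\begin{lemma}[One witness suffices]\label{lem:wit}
Let a family of matrices $A_q$, possibly infinite, depend analytically on a
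parameter in a connected open set. Fix integers $a$ and $j_q$. The parameters
for which some $a$-dimensional complex subspace $V$ has $\dim A_qV\le j_q$ for
all $q$ form either the whole set or a closed null set. In particular, for a
finite family, the condition $\Lambda_p\ge\lambda$ is open in the matrices, and
if it holds at one parameter then it holds at almost every parameter.
\end{lemma}

\begin{proof}
For a finite family, the complex Grassmannian is projective. By elimination
theory, the existence of $V$ is then equivalent to the vanishing of finitely
many polynomials in the entries. These are analytic functions of the parameter.
For an infinite family, compactness of the Grassmannian shows that the set is
the intersection of the sets for the finite subfamilies. Finally,
$\{\Lambda_p<\lambda\}$ is a finite union of such sets.
\end{proof}

\begin{lemma}[Growth of the restricted dimension]\label{lem:growth}
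The sequence $s_n(f)$ is nondecreasing, and $s_m(f)\ge(m/n)s_n(f)$ for $m\le n$.
If $\dim\Scal_f=\infty$, then $s_n(f)\ge n$.
\end{lemma}

\begin{proof}
The rank of $g\mapsto(dg(z_i))_{i\in I}$ is a monotone submodular function of
$I$. At almost every $x$ it equals $s_{|I|}(f)$ for every $I$. So $s_n$ is
nondecreasing and concave, with $s_0=0$. Suppose that $s_{n+1}=s_n$, and let $x$
attain $s_n$. Then any $g$ with $dg(z_1)=\dots=dg(z_n)=0$ has $dg(z)=0$ for
every $z$, and so is constant. Hence $\dim\Scal_f\le s_n+1$.
\end{proof}

\section{Proofs of the extended statements}

\subsection{Proof of Proposition~\ref{prop:stab}}

Let $\K$ be the fraction field of the complex-valued real-analytic functions on
$\R^d$. Let $T_x\subset\K^d$ be the finite-dimensional complex space of the
fields $L_x(\cdot)v$. The $\K$-span of the fields coming from $V$ has dimension
$\rho_x(V)$. Hence the left side of~\eqref{eq:stab} equals
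\[
\dim_\C T_x+\min_Eh_{T_x}(E),\qquad h_T(E)=p\dim_\K E-\dim_\C(T\cap E),
\]
where $E$ ranges over the $\K$-subspaces of $\K^d$.

For a message map $f$, let $E_f$ be the $\K$-span of the gradients of its
components. A direction $v$ annihilates the differentials of all the statistics
$\sum_ig(z_i)$, $g\in\Scal_f$, exactly when $L_x(\theta)v$ lies in the row space
of $Df(\theta)$ at every regular $\theta$. This means that
$L_x(\cdot)v\in E_f$. Consequently
\begin{equation}\label{eq:sm}
\dim T_x+h_{T_x}(E_f)\le s_m(f)+p\,j(f),
\quad\text{with equality for almost every }x\in Z^m .
\end{equation}

\paragraph{Monotonicity.}
Let $T\subset T'$. The space $T'\cap(E+E')$ contains both $T\cap E$ and
$T'\cap E'$, and these two meet in $T\cap E\cap E'$. Therefore
\[
h_T(E\cap E')+h_{T'}(E+E')\le h_T(E)+h_{T'}(E').
\]
If $E$ minimizes $h_T$ and $E'$ minimizes $h_{T'}$, it follows that $E+E'$
minimizes $h_{T'}$. The case $T=T'$ shows that $h_T$ has a largest minimizer
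$E(T)$. The general case shows that $E(T)\subset E(T')$.

\paragraph{Generic dimension.}
Let $w_j(x)=\max\{\dim V:\rho_x(V)\le j\}$. By Lemma~\ref{lem:wit}, applied to
the family $(L_x(\theta))_\theta$, each $w_j$ is constant almost everywhere on
$Z^m$. The largest value of $\dim(T_x\cap E)$ over $j$-dimensional $E$ is
$w_j(x)-(mD-\dim T_x)$. So $\dim E(T_x)$ is the largest $j$ that minimizes
$pj-w_j(x)$. It therefore equals a constant $e(m)$ for almost every $x\in Z^m$.

\paragraph{Stabilization.}
Adding a record enlarges $T_x$, so $e(m)$ is nondecreasing. It takes values in
$\{0,\dots,d\}$. Hence $e(m)=e(m+1)$ for some $m\in[n_1-d,n_1]$.

Take almost any $(z_1,\dots,z_{2m})$. Each window of $m+1$ consecutive records
contains two windows of $m$ records. The subspaces of the two short windows lie
in the subspace of the long one and have the same dimension, so all three are
equal. Sliding the window gives
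\[
E(T_{(z_1,\dots,z_m)})=E(T_{(z_{m+1},\dots,z_{2m})}).
\]
By Fubini's theorem there is a single subspace $E^*$ with $E(T_x)=E^*$ for
almost every $x\in Z^m$.

\paragraph{The message map.}
Let $E(T_{x^*})=E^*$. Then $T_{x^*}\cap E^*$ spans $E^*$, since otherwise its
span would have a smaller value of $h_{T_{x^*}}$. The space $T_{x^*}$ is closed
under complex conjugation, and hence so is its largest minimizer. Thus $E^*$ has
a $\K$-basis of fields $\nabla\partial_vF_{x^*}$ with $v$ real. The functions
$\partial_vF_{x^*}$ form a message map $f^*$ with $E_{f^*}=E^*$.
By~\eqref{eq:sm}, the left side of~\eqref{eq:stab} is at most $c_m(p)$, and it
equals $s_m(f^*)+p\,j(f^*)\ge c_m(p)$ almost everywhere. Both claims follow.
\qed

\subsection{Proof of Proposition~\ref{prop:grid}}

Assume $\Wcal\ne0$. Let $K_i(\theta)\subset\Wcal$ consist of the functions whose
derivatives of order at most $i$ vanish at $\theta$. Outside a closed null set,
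$K_0,\dots,K_P$ have their minimal dimensions and vary smoothly. Fix $\theta_0$
outside this set.

Suppose that $K_i=K_{i+1}$ near $\theta_0$, and let $\phi_\theta\in K_i(\theta)$
be a smooth section. Differentiate the identities
$(\partial^\alpha\phi_\theta)(\theta)=0$, $|\alpha|\le i$, with respect to
$\theta$. Since $\phi_\theta\in K_{i+1}(\theta)$, the derivatives of the section
again lie in $K_i(\theta)$. So $K_i$ is locally constant. Its members then
vanish on an open set, and $K_i=0$. The dimensions therefore fall strictly until
they reach zero. As $K_0\ne\Wcal$, we get $K_{P-1}(\theta_0)=0$.

Suppose the conclusion fails. Then along a sequence $\tau\to0$ there are nonzero
$\phi_\tau\in\Wcal$ that vanish at $\theta_Q(\tau)$ for all $Q$ in one fixed set
of density greater than $\delta$. Normalize $\phi_\tau$ so that the Taylor
polynomial of degree $P-1$ of $y\mapsto\phi_\tau(\theta_0+\tau y)$ has
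coefficient norm one. Since $K_{P-1}(\theta_0)=0$, the norm of $\phi_\tau$ in
$\Wcal$ is $O(\tau^{1-P})$. The Taylor remainder is therefore $O(\tau)$ on
bounded sets. A subsequence converges locally uniformly to a nonzero polynomial
of degree less than $P$, which vanishes at the corresponding $y_Q$. This
contradicts spreadness. \qed

\section{Proofs of the frontier results}

We use one consequence of analyticity repeatedly. If $\ell$ is nondegenerate at
$\theta$, then any $d$ nonempty open subsets of $Z$ contain points
$\zeta_1,\dots,\zeta_d$, one in each, with directions $u_a\in\R^D$ such that
\begin{equation}\label{eq:basis}
\nabla\partial_{u_a}\ell(\theta;\zeta_a),\quad a=1,\dots,d,
\quad\text{is a basis of }\R^d .
\end{equation}
Indeed, choose them in turn. If some step failed, then for some $\xi\ne0$ the
function $\xi\cdot\nabla\ell(\theta;\cdot)$ would be constant on an open set,
and hence on $Z$.

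\begin{lemma}[Steering]\label{lem:steer}
In the setting of Theorem~\ref{thm:main}, fix all but $2d$ of the retained
records. The minimizer is an analytic function of those $2d$ records, and it is
a submersion at some point.
\end{lemma}

\begin{proof}
Analyticity follows from the implicit function theorem. The derivative with
respect to a record $z$ is $-H^{-1}\nabla\partial_z\ell(\theta;z)$, where $H$ is
the Hessian of the objective. Consider a point of maximal rank, and suppose this
rank is less than $d$. Fewer than $d$ of the records already attain it. By the
constant rank theorem, $d$ other records can be moved freely in small open sets
while the former compensate to keep the minimizer fixed. By~\eqref{eq:basis}
this reaches a point of rank $d$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: achievability}

Fix $f$, and write $s=s_n(f)$ and $j=j(f)$. Call $x_0$ good if it attains the
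rank $s$ and every $\theta_Q(x_0)$ is regular for $f$. By
Lemma~\ref{lem:steer} and analyticity, almost every dataset is good.

At a good $x_0$, choose $g_1,\dots,g_s\in\Scal_f$ such that
$\sigma(x)=(\sum_ig_l(z_i))_{l\le s}$ has rank $s$. Complete $\sigma$ to
coordinates on a small box around $x_0$. Since the rank is maximal, every
statistic $\sum_ig(z_i)$ with $g\in\Scal_f$ depends only on $\sigma$ in this
box. Let $\Pi_\theta$ be the orthogonal projector onto $\ker Df(\theta)$. For
$\theta$ near $\theta_Q(x_0)$, the vector $\Pi_\theta\nabla F_x(\theta)$ is then
a smooth function of $(\sigma(x),\theta)$.

Let $x,x'$ lie in the box and have the same values $z_Q$. Let $\theta,\theta'$ be
their targets, and put $\Delta=\theta'-\theta$. Let $G$ be the retained objective
for $x$. The two retained objectives differ by $F_x-F_{x'}$, so
\begin{gather*}
\|\Pi_{\theta'}\nabla G(\theta')\|\le C\|\sigma(x)-\sigma(x')\|,\qquad
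\|\nabla G(\theta')\|\le C\|\Delta\|,\\
\|(I-\Pi_{\theta'})\Delta\|\le C\|f(\theta)-f(\theta')\|+C\|\Delta\|^2,
\end{gather*}
with constants depending on the box. Strong convexity gives
$c\|\Delta\|^2\le\nabla G(\theta')\cdot\Delta$. Split this inner product by
$\Pi_{\theta'}$, and shrink the box to absorb the cubic term. The result is
\[
\|\Delta\|\le C\big(\|\sigma(x)-\sigma(x')\|+\|f(\theta)-f(\theta')\|\big).
\]

Finitely many boxes carry probability at least $1-\nu$. The state names a box
and gives $\sigma(x)$ to a small constant multiple of $\eps$. The message gives
$f(\theta_Q(x))$ to the same accuracy. All datasets consistent with the decoder's
information then have targets within $\eps$ of one another, and the decoder
outputs one of them. Outside the boxes, the message quantizes the target
directly. This achieves $(s,j+\nu d)$ for every $\nu>0$. Time-sharing gives the
convex hull. \qed

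\subsection{Proof of Theorem~\ref{thm:main}: converse}\label{app:converse}

We may assume that $\gamma$ is small in terms of $d$ and $D$. We may also assume
$p\le nD$, since $c_n(p)$ is constant for $p\ge nD$. Put
\[
k_0=d(d+1),\quad t=\lceil n^{(d+1)/(d+2)}\rceil,\quad P=(nD)^d,\quad
\delta=P/t^{d+1},\quad r=t^{k_0},\quad p'=(1-\delta)p .
\]
Then $\delta\le D^dn^{-1/(d+2)}<1$ and $p\le r$. Apply
Proposition~\ref{prop:stab} with weight $p'$ and $n_1=n-k_0t-k-2d$. It gives an
integer $m\ge(1-C\gamma)n$.

\paragraph{The requests.}
Designate $m$ positions as \emph{private} and call the others the \emph{pool}.
The pool contains $k_0t$ \emph{grid} records, indexed by
$(a,l,i)\in[d]\times\{0,\dots,d\}\times\{0,\dots,t-1\}$. It also contains
$k-k_0$ records that are always deleted, and $2d$ steering records. Any other
pool records play no role.

For each pair $(a,l)$, a request deletes one grid record $(a,l,i_{a,l})$. There
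are $r$ such requests, each of size $k$. As $Q$ ranges over them, the vector with
entries
\[
\mu_a(Q)=\sum_{l=0}^di_{a,l}\,t^l
\]
ranges over $\{0,\dots,t^{d+1}-1\}^d$, which is $(P,\delta)$-spread.

From now on $x\in Z^m$ denotes the private records. The Jacobian of $\theta_Q$
with respect to them is $-H_Q^{-1}L_x(\theta_Q)$, where $H_Q$ is the retained
Hessian. We claim that
\begin{equation}\label{eq:claim}
\Lambda_p\big((D_x\theta_Q)_Q\big)\ge c_m(p')\qquad\text{for almost every dataset.}
\end{equation}
By Lemma~\ref{lem:wit}, it suffices to exhibit one such dataset.

\paragraph{The witness.}
Fix $x$ satisfying~\eqref{eq:stab} with weight $p'$. For $1\le j\le d$, let
$\Wcal_j$ be the span of the functions
$\theta\mapsto L_x(\theta)v_1\wedge\dots\wedge L_x(\theta)v_j$. Its dimension is
at most $P$. Let $\mathcal N$ be the union of the exceptional null sets of
Proposition~\ref{prop:grid} for these spaces.

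Give grid record $(a,l,i)$ the value $\zeta_a+\tau\,i\,t^l\,u_a$. At $\tau=0$
all the requests leave the same multiset of records, so they have a common target
$\theta_0$. Start with arbitrary $\zeta_a$. By Lemma~\ref{lem:steer}, choose the
steering records so that $\theta_0$ is a submersion in them and
$\theta_0\notin\mathcal N$. The $\zeta_a$ can now be moved freely in small open
sets while the steering records hold $\theta_0$ fixed. Choose $\zeta_a$ and $u_a$
to satisfy~\eqref{eq:basis} at $\theta_0$.

Let $H$ be the common retained Hessian, and put
$y_a=H^{-1}\nabla\partial_{u_a}\ell(\theta_0;\zeta_a)$. Implicit differentiation
gives
\[
\theta_Q(\tau)=\theta_0+\tau\Big(y_0+\sum_{a=1}^d\mu_a(Q)\,y_a\Big)+O(\tau^2),
\]
where $y_0$ does not depend on $Q$. The coefficients of $\tau$ form a
$(P,\delta)$-spread family. Fix $\tau>0$ small enough for
Proposition~\ref{prop:grid} to apply to every $\Wcal_j$.

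If $\rho_x(V)=j\ge1$, then some $j$ vectors of $V$ define a nonzero member of
$\Wcal_j$. So $\dim L_x(\theta_Q)V=j$ for at least a fraction $1-\delta$ of the
requests. For every $V$, it follows that
\begin{equation}\label{eq:witness}
\codim V+\frac pr\sum_Q\dim L_x(\theta_Q)V\ \ge\ \codim V+p'\rho_x(V)\ \ge\ c_m(p').
\end{equation}
This proves~\eqref{eq:claim}.

\paragraph{From ranks to bits.}
Let $Y$ denote the values of the pool. It includes $z_Q$ for each of our
requests. Any protocol therefore satisfies
\[
H(S\mid\omega)\ge H(S\mid Y,\omega),\qquad
H(U_Q\mid S,z_Q,\omega)\ge H([\theta_Q]_\eps\mid S,Y,\omega)-O(1).
\]
The private records are independent of $(Y,\omega)$. By~\eqref{eq:claim} and
Fubini's theorem, Lemma~\ref{lem:jac} applies for almost every value of $Y$,
uniformly in $\omega$. Fatou's lemma then gives
\[
H(S\mid\omega)+\frac pr\sum_QH(U_Q\mid S,z_Q,\omega)\ \ge\ (c_m(p')-o(1))\log\tfrac1\eps .
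\]
This holds for every assignment of roles to the $n$ positions. Averaging over the
assignments makes $Q$ a uniform $k$-subset, so $M+pB\ge c_m(p')$. By
Lemma~\ref{lem:growth},
\[
c_m(p')\ge\min\{m/n,\,1-\delta\}\,c_n(p)\ge(1-C\gamma)\,c_n(p). \tag*{\qed}
\]

\subsection{Proof of Corollary~\ref{cor:floor}}

Achievability follows from $s_n(f)\le\dim\Scal_f$. For the converse take $p=n/d$.
If $\dim\Scal_f<\infty$, then $p\,j(f)\ge pj_0$. Otherwise
$s_n(f)\ge n\ge pj_0$ by Lemma~\ref{lem:growth}. Thus $c_n(p)\ge pj_0$,
and~\eqref{eq:main} gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:sgd}}

Use the grid records, requests, and parameters of Appendix~\ref{app:converse},
but with $n_1=n-bk_0t-k$ and no steering records. Call a first-epoch batch
\emph{active} if it contains a grid record. Choose the $m$ private positions
outside the active batches and outside the always-deleted set.

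The Jacobians $D_x\theta_Q$ are analytic jointly in the data, the initialization,
and the step sizes. We exhibit one value of these variables at which the
inequality in~\eqref{eq:claim} holds.

Choose $x$ and $\mathcal N$ as before. Nondegeneracy at one point implies
nondegeneracy at almost every point, because it is witnessed by an analytic
determinant. Choose such a point $\theta^{(0)}\notin\mathcal N$, and choose
$\zeta_a,u_a$ satisfying~\eqref{eq:basis} there. Give grid record $(a,l,i)$ the
value $\zeta_a+\tau_0\,i\,t^l\,u_a$. Let $y_Q$ be minus the sum of
$\nabla\ell(\theta^{(0)};z)$ over the retained members $z$ of the active batches.
Then
\[
y_Q=y(\tau_0)+\tau_0\Big(\sum_a\mu_a(Q)\,
 \nabla\partial_{u_a}\ell(\theta^{(0)};\zeta_a)+O(\tau_0)\Big),
\]
where $y(\tau_0)$ does not depend on $Q$. By openness and affine invariance,
$(y_Q)$ is $(P,\delta)$-spread for small $\tau_0>0$. Fix such a $\tau_0$.

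Use step size $\tau$ on the active batches and $0$ on the rest of the first
epoch. The iterate after that epoch is
$\theta'_Q=\theta^{(0)}+\tau y_Q+O(\tau^2)$, and it does not depend on $x$. For
small $\tau>0$, Proposition~\ref{prop:grid} gives~\eqref{eq:witness} with
$\theta'_Q$ in place of $\theta_Q$. Fix such a $\tau$.

Use step size $\tau_1$ throughout the second epoch and $0$ afterward. Each
private record occurs once in that epoch, so
\[
D_x\theta_Q=-\tau_1\big(L_x(\theta'_Q)+O(\tau_1)\big).
\]
The condition $\Lambda_p\ge c_m(p')$ is open, so it holds for small $\tau_1>0$.

By Lemma~\ref{lem:wit} and Fubini's theorem,~\eqref{eq:claim} holds for almost
every initialization and schedule. We can require this simultaneously for all
placements of the grid and always-deleted records and for all rational $p$. The
last paragraph of Appendix~\ref{app:converse} now applies unchanged. Continuity
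extends~\eqref{eq:main} to all $p$. \qed

\section{Proofs of the realizations}

\subsection{Proof of Proposition~\ref{prop:poly}}

The $e$th powers of affine forms span the polynomials of degree at most $e$. By
Euler's identity in $z$, so do their derivatives in $z$. For large $n$ and almost
every $x$, the space $T_x$ is therefore the space $T$ of gradients of these
polynomials, of dimension $\binom{d+e}e-1$. Viewed as a space of one-forms, $T$
is invariant under invertible affine maps. Hence so is the largest minimizer
$E(T)$. Its fiber at a generic point is then invariant under $\mathrm{GL}_d(\R)$,
so $E(T)$ is $0$ or $\K^d$. These correspond to the empty message map and the
identity, and~\eqref{eq:sm} gives the formula. \qed

\subsection{Proof of Theorem~\ref{thm:nets}}

The targets are Lipschitz on bounded sets. Storing the data to accuracy
$\eps^\alpha$ therefore locates each target in a ball of radius $O(\eps^\alpha)$,
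which gives achievability. For the converse we prove nondegeneracy and the bound
\begin{equation}\label{eq:chord}
c_n(p)\ge\min\{(n-d)D,\ pd\}.
\end{equation}
The theorem then follows from~\eqref{eq:main} at $p=nD/d$.

\paragraph{Expansion at saturation.}
For $L\ge2$, write $N_\theta(z)=\Psi(\tanh(Wz);\theta')$. Here $W$ is the first
layer, with rows $w_1,\dots,w_h$, and $\Psi$ is the network formed by the later
layers. On a region where the signs $\sigma_a$ of $w_a\cdot z$ are fixed, put
$\beta=2$ and $q_a=\exp(-\beta\sigma_a\,w_a\cdot z)$. Then
\[
\tanh(w_a\cdot z)=\sigma_a(1-2q_a+2q_a^2-\cdots).
\]
For small $q$ there are convergent expansions over multi-indices $\nu$,
\[
N_\theta(z)=\sum_\nu\Psi_\nu(\theta')\,q^\nu,\qquad
\ell(\theta;z)=\sum_\nu G_\nu(\theta')\,q^\nu .
\]
The coefficients are analytic in $\theta'$ and depend on the sign vector
$\sigma$.

Let $e_a$ denote the $a$th unit multi-index. None of $\Psi_{e_a}$, $G_{e_a}$,
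$G_{2e_a}$ vanishes identically. To see this, set all later weights equal to a
small $\tau>0$. For some $c>0$ we then have
$\Psi(u)=c\tau^{L-1}\sum_au_a+O(\tau^L)$ and
$\ell=\ln2-\Psi/2+O(\tau^L)$. Each of the three coefficients has exact order
$\tau^{L-1}$.

For $L=1$, take $h=1$, $\beta=1$, and no $\theta'$. The loss is $\ln(1+q)$ plus
either $0$ or $-w_1\cdot z$. Again $G_{e_1}$ and $G_{2e_1}$ are nonzero.

We compare coefficients by the following fact. Let $\sum_\nu P_\nu(s)q^\nu$ be a
polynomial in $s$ whose coefficients are analytic near $q=0$. Suppose it vanishes
at $q_l=e^{-b_ls}$ for all large $s$, where the $b_l>0$ are rationally
independent. Then every $P_\nu$ is zero. Indeed, the exponents $\nu\cdot b$ are
distinct, and a nonzero term with the smallest exponent would dominate the rest.

\paragraph{Identifiability and nondegeneracy.}
We claim that for almost every $\theta$,
\begin{equation}\label{eq:ident}
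\xi\cdot\nabla N_\theta(z)=0\ \text{ for all }z\quad\Longrightarrow\quad\xi=0 .
\end{equation}
This is clear for $L=1$, and we induct on $L$. Assume that the rows of $W$ are
rationally independent, that every $\Psi_{e_a}(\theta')$ is nonzero, and
that~\eqref{eq:ident} holds for $\Psi$ at $\theta'$. Split $\xi$ into rows
$\xi_a$ and a part $\xi'$. On a cone of inputs with fixed signs,
\[
\xi\cdot\nabla N_\theta(z)=\sum_\nu\Big(\xi'\cdot\nabla\Psi_\nu
 -2\Psi_\nu\sum_a\nu_a\sigma_a\,\xi_a\cdot z\Big)q^\nu .
\]
Comparing coefficients along almost every ray shows that each bracket vanishes
for all $z$. The case $\nu=e_a$ gives $\xi_a=0$. Then $\xi'\cdot\nabla\Psi_\nu=0$
for all $\nu$, so $\xi'\cdot\nabla\Psi(u;\theta')=0$ for all $u$. Hence $\xi'=0$.

Since $\nabla\ell(\theta;0)=0$ and $\nabla\ell$ is a nonzero scalar multiple of
$\nabla N_\theta$, statement~\eqref{eq:ident} gives nondegeneracy. It holds at
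every $\theta$ if $L=1$, and at almost every $\theta$ in general.

\paragraph{Proof of~\eqref{eq:chord}.}
Apply Proposition~\ref{prop:stab} with $n_1=n$. Choose $x^*$ with rationally
independent records, and let $f$ be the resulting map that attains $c_m(p)$.
Since $c_n\ge c_m$, it suffices to show that $j(f)<d$ implies $s_m(f)=mD$.

Suppose instead that $j(f)<d$ and $s_m(f)<mD$. Cramer's rule gives a nonzero
analytic vector field $\xi(\theta)$ with $Df\,\xi=0$, whose entries are zero or
signed minors of $Df$. If $j(f)=0$, take $\xi$ constant. Because $s_m(f)<mD$, for
every $x\in Z^m$ there is a real $v=(v_1,\dots,v_m)\ne0$ with
\begin{equation}\label{eq:rel}
\xi(\theta)\cdot\nabla\sum_{i=1}^m\partial_{v_i}\ell(\theta;z_i)=0
\qquad\text{for all }\theta .
\end{equation}
Choose $x$ so that the $2m$ records of $x$ and $x^*$ are rationally independent.
We also require the records of $x$ to avoid finitely many hyperplanes, which
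depend only on $\xi$ and are specified below.

Restrict $W$ to an open cone on which all the signs are fixed, for all $2m$
records. Each record has its own variables $q_1,\dots,q_h$. The left side
of~\eqref{eq:rel} is polynomial in $W$, and it is analytic in $\theta'$ and in
these $2mh$ variables. For almost every $W$ the corresponding $2mh$ exponents are
rationally independent. Comparing coefficients along the rays $sW$ shows that the
whole series vanishes.

Differentiation in $\theta$ preserves each monomial in the $q$'s, and $\xi$
involves only the variables of $x^*$. So $\xi$ annihilates separately each term
of $\partial_{v_i}\ell(\theta;z_i)$ with $\nu\ne0$. Fix $i$ with $v_i\ne0$. Up to
the factor $-\beta$, those terms are
\[
J_\nu(\theta)=\Big(\sum_a\nu_a\sigma_a\,w_a\cdot v_i\Big)\,G_\nu(\theta')\,
 \exp\Big(-\beta\sum_a\nu_a\sigma_a\,w_a\cdot z_i\Big).
\]
By analyticity, $\xi\cdot\nabla J_\nu=0$ on all of $\R^d$. Hence $\xi$ also
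annihilates $J_{2e_a}/J_{e_a}$, which gives
\[
\beta\sigma_a\,\xi_a(\theta)\cdot z_i
 =\xi'(\theta)\cdot\nabla\ln\big|G_{2e_a}/G_{e_a}\big|(\theta').
\]
The right side depends on $z_i$ only through the sign vector $\sigma$. If
$\xi_a\not\equiv0$, evaluate at one fixed $\theta$ where $\xi_a$ and the finitely
many possible $G_{e_a},G_{2e_a}$ are nonzero. The identity then confines $z_i$ to
finitely many hyperplanes, and these are the ones we excluded. Therefore
$\xi_a\equiv0$ for every $a$. For $L=1$ this already contradicts $\xi\not\equiv0$.

For $L\ge2$, the first factor of $J_\nu$ is a nonzero linear form in $W$. So
$\xi'\cdot\nabla G_\nu=0$ for all $\nu\ne0$. For each $\theta$, the function
\[
u\mapsto\xi'(\theta)\cdot\nabla_{\theta'}\ln\big(1+e^{-\Psi(u;\theta')}\big)
\]
is therefore constant. It vanishes at $u=0$, so
$\xi'(\theta)\cdot\nabla_{\theta'}\Psi(u;\theta')=0$ for all $u$.
By~\eqref{eq:ident} applied to $\Psi$, we get $\xi'=0$ almost everywhere. This
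contradicts $\xi\not\equiv0$ and proves~\eqref{eq:chord}. \qed

\end{document}
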